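\documentclass[a4paper,USenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\usepackage{algpseudocode}
\usepackage{algorithm}
\hideLIPIcs
\nolinenumbers
\newcommand{\cc}{\textsc{CongestedClique}}
\newcommand{\congest}{\textsc{Congest}}
\newcommand{\local}{\textsc{Local}}

\title{Constant-Round Congested Clique Sampling for Colorings and Other Low-Conflict Gibbs Distributions}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Constant-Round Congested Clique Sampling}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Distributed algorithms}
\keywords{Distributed Sampling, Glauber Dynamics, Graph Coloring, Massively Parallel Computation}

\begin{document}

\maketitle

\begin{abstract}
A proper coloring can be found in $O(1)$ rounds of the \cc{}. The known algorithms for sampling a random one take $O(\log n)$ rounds, and whether faster sampling is possible was left open (Sobel arXiv 2025). We show that an exactly uniform $q$-coloring can be drawn in $O(1)$ rounds, in expectation and with high probability, when $q\geq\alpha\Delta$ for any constant $\alpha>2$. The maximum degree $\Delta$ is arbitrary. The main ingredient is a simulation theorem that needs no mixing assumption: $n\log n$ steps of Glauber dynamics take $O(1)$ rounds for every \emph{low-conflict} pairwise Markov random field with succinct constraints. Low-conflict means that a randomly proposed label clashes with $O(1)$ neighbors in expectation and is acceptable with constant probability. This includes colorings for every constant $\alpha>1$. For all such fields, $O(n\log n)$ mixing therefore implies constant-round approximate sampling. With $n^\delta$ memory per machine, the same method runs in $O(\log\log n)$ rounds of massively parallel computation. We prove that this is optimal for sampling colorings, assuming the one-versus-two-cycles conjecture.
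\end{abstract}

\section{Introduction}
Since the work of Jerrum, Valiant, and Vazirani \cite{JVV}, random generation has been studied alongside search and counting as a basic form of a combinatorial problem. Its standard tool is the Glauber dynamics, a Markov chain that repeatedly picks a vertex and resamples its label given the labels of its neighbors. Jerrum \cite{Jerrum} showed that $O(n\log n)$ steps produce a nearly uniform $q$-coloring when $q\geq\alpha\Delta$ and $\alpha>2$. Bounds of this order are now known for many Gibbs distributions.

Feng, Sun, and Yin \cite{FSY} asked how quickly a network can draw such a sample. In the \local{} and \congest{} models the answer for these colorings is $\Theta(\log n)$ rounds \cite{FSY,FG,FHY18}. The lower bound holds because vertices at logarithmic distance are still measurably correlated, so it says nothing about the \cc{}, where every machine can talk to every other. In that model, search problems such as minimum spanning tree \cite{JN} and $(\Delta+1)$-coloring \cite{CFGUZ} take $O(1)$ rounds. Sobel \cite{Sobel} began the study of approximate counting there, by running $n$ Markov chains side by side, and noted that it is unknown whether a sample can be drawn in fewer than $\log n$ rounds.

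We show that a constant number of rounds is enough, for a class that contains the Potts and hardcore models in the ranges treated in \cite{Sobel}. We do not design a faster Markov chain. Instead, we compute the result of all $n\log n$ steps of the usual chain at once, even though they contain long sequences of dependent updates.

\subsection{Main Results}
Informally, a pairwise Markov random field is \emph{$(\kappa,\rho)$-low-conflict} if, however the neighbors of a vertex are labeled, a randomly proposed label clashes with at most $\kappa$ of them in expectation, and with none of them with probability at least $\rho$. See \cref{lowConflict} for the precise condition. Throughout, a label and the description of an edge constraint fit in $O(\log n)$ bits. Hidden constants never depend on $\Delta$ or on the number of labels.

\begin{restatable}{theorem}{mainresult}\label{simulationTheorem}
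Fix constants $\kappa,\rho,c>0$. For every $(\kappa,\rho)$-low-conflict field, initial labeling, and $N\leq n^c$, we can simulate $N$ steps of Glauber dynamics in $O\big(1+\frac{N}{n\log n}\big)$ \cc{} rounds, with failure probability at most $n^{-c}$. The same bound holds for $\lfloor n^{0.49}\rfloor$ independent runs.
\end{restatable}

The constant $\kappa$ may be arbitrarily large, so the theorem also covers chains that mix slowly. When the chain mixes quickly, we obtain a sampler.

\begin{restatable}{corollary}{approxsampling}\label{approxSampling}
Fix $c>0$. If the Glauber dynamics of a low-conflict field, from a known initial labeling, is within total variation distance $n^{-c}/2$ of the Gibbs distribution after $O(n\log n)$ steps, then we can sample within distance $n^{-c}$ in $O(1)$ rounds. For every constant $\zeta\in(0,1)$ and all $\Delta\geq3$, this applies to
\begin{enumerate}
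\item colorings and the antiferromagnetic Potts model with $q\geq(2+\zeta)\Delta$;
\item the zero-field Ising model with edge activity in $\big[\frac{\Delta-2+\zeta}{\Delta-\zeta},\frac{\Delta-\zeta}{\Delta-2+\zeta}\big]$;
\item the hardcore model with fugacity $\lambda\leq(1-\zeta)\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}$.
\end{enumerate}
\end{restatable}

These algorithms use polynomial local computation. Using the unbounded local computation that the model allows, we can remove the error entirely for colorings.

\begin{restatable}{theorem}{exactsampling}\label{exactTheorem}
Fix $\alpha>2$ and $c\geq1$. When $q\geq\alpha\Delta$, we can draw an exactly uniform proper $q$-coloring, or an exact sample from the antiferromagnetic Potts model, in $O(1)$ rounds. The round bound holds in expectation and with probability $1-O(n^{-c})$.
\end{restatable}

The method also applies to massively parallel computation (MPC) with strongly sublinear memory, where we obtain a matching conditional lower bound.

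\begin{restatable}{theorem}{mpcupper}\label{mpcUpper}
Fix $\kappa,\rho,c>0$ and $\delta\in(0,1)$. For a $(\kappa,\rho)$-low-conflict field whose vertex constraints also have $O(\log n)$-bit descriptions, we can simulate $O(n\log n)$ steps of Glauber dynamics in $O(\log\log n)$ MPC rounds, with failure probability at most $n^{-c}$. This uses $O(n^\delta)$ memory per machine and $\Tilde{O}(|E|)+O(n^{1+\delta})$ in total.
\end{restatable}

\begin{restatable}[Lower Bound]{theorem}{mpclower}\label{mpcLower}
Assume the one-versus-two-cycles conjecture and fix $\delta\in(0,1)$. No MPC algorithm with $O(n^\delta)$ memory per machine and polynomially many machines samples $5$-colorings of graphs of maximum degree $2$, within total variation distance $\frac14$ of uniform, in $o(\log\log n)$ rounds.
\end{restatable}

The idea behind \cref{simulationTheorem} is as follows. Each update draws $O(\log n)$ candidate labels in advance and will take the first acceptable one. Two updates interact only if some of their candidates clash, which gives a graph of polylogarithmic degree. This is still too dense, since a neighborhood of $\Theta(\log n)$ hops can be the whole graph. Most of its arcs involve late candidates that are never used, but we cannot tell which ones without running the chain.

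We therefore give an arc between an $i$th and a $j$th candidate a length of about $2\log(ij)$, and define a truncated version of the chain that looks only a bounded distance away. Balls in this metric grow at a constant exponential rate. Using the $j$th candidate costs only $O(\log j)$ distance but has probability $2^{-\Omega(j)}$, so the truncation error decays faster than any fixed exponential in the radius. A ball of size $n^\gamma$, for an arbitrarily small constant $\gamma$, then determines an update over $\Omega(n\log n)$ steps with high probability.

\subsection{Related Work}
Fischer and Ghaffari \cite{FG} and Feng, Hayes, and Yin \cite{FHY18} gave $O(\log n)$ round samplers for colorings with $\alpha>2$, and Carlson, Frishberg, and Vigoda \cite{CFV} reached $\alpha=11/6$. Exact distributed samplers appear in \cite{FY,PS}. The closest results to \cref{simulationTheorem} are the simulation theorems of Feng, Hayes, and Yin \cite{FHY21} and Liu and Yin \cite{LY}, which perform $N$ steps in $O(N/n+\log n)$ rounds using only the edges of the graph. The theorem of Liu and Yin covers a wider class, namely all single-site dynamics with a bounded Dobrushin influence norm. Sobel \cite{Sobel} optimizes throughput, drawing $n$ samples in $\Tilde{O}(n^{1/3})$ rounds. We optimize latency and do not improve the counting bounds given there.

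Boban et al.\ \cite{Boban} recently proved $O(n\log n)$ mixing for colorings with any $\alpha>1$ and sufficiently large $\Delta$. This whole range is low-conflict, so \cref{simulationTheorem} turns a mixing bound of $Cn\log n$ there into $O(1+C)$ rounds. We make no claim about how $C$ depends on $\Delta$, and we do not use their result.

We borrow several tools. Drawing candidates in advance and keeping only the clashing pairs is the palette sparsification of Assadi, Chen, and Khanna \cite{ACK}. Coupling different executions through one rejection sampler is used in \cite{LY}, and counting chains of updates is standard in disagreement percolation \cite{HS}. Sparsifying before collecting neighborhoods follows Ghaffari and Uitto \cite{GU}. \cref{gatherLemma} is a variant of the neighborhood collection of Chechik and Zhang \cite{CZ} and Bui et al.\ \cite{Bui}. Applied directly to the input graph, that technique compresses $\log n$ rounds into $O(1)$ only for constant degree; see \cite{CEFH}. The last step of our exact sampler is the reduction of G\"obel, Liu, Manurangsi, and Pappik \cite{GLMP}. The main new ingredient is the truncated chain of \cref{budgetSection}.

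\section{Technical Preliminaries}
Logarithms are base $2$ unless written $\ln$. We assume that $n$ is larger than a constant depending on the fixed parameters.

\subsection{Congested Clique and MPC}
In the \cc{}, each vertex of the input graph $G=(V,E)$ is a machine that knows its incident edges and constraints. In a round, every pair of machines may exchange a word of $O(\log n)$ bits. By Lenzen's routing theorem \cite{Lenzen}, any set of messages can be delivered in $O(1)$ rounds if each machine is the source and the destination of $O(n)$ words. We assume that a machine can evaluate a constraint in polynomial time and can sample exactly from a finite distribution that it knows.

In MPC the input is spread over machines with $O(n^\delta)$ words of memory, and in a round each machine may send and receive as many words as it can store. Sorting and prefix sums take $O(1)$ rounds \cite{GSZ}, and hence so do aggregation and batched lookups. The \emph{one-versus-two-cycles conjecture} states that, for every constant $\delta<1$ and with polynomially many machines, a cycle on $n$ vertices cannot be distinguished with high probability from two cycles on $n/2$ vertices in $o(\log n)$ rounds; see \cite{GKU}.

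\subsection{Low-Conflict Markov Random Fields}
A pairwise Markov random field over an alphabet $\mathcal{A}$ has a constraint $b_v$ at each vertex and a constraint $A_e$ at each edge. We write $A_{uv}(a,a')$ for the value of the edge constraint when $u$ has label $a$ and $v$ has label $a'$. The Gibbs distribution is
$$\mu(\sigma)\propto\prod_v b_v(\sigma_v)\prod_{\{u,v\}\in E}A_{uv}(\sigma_u,\sigma_v).$$
After scaling, each $b_v$ is a probability distribution and each $A_e$ takes values in $[0,1]$. Let
$$z_v(\sigma)=\sum_{a}b_v(a)\prod_{u\in N(v)}A_{uv}(\sigma_u,a).$$

\begin{definition}[Low-Conflict Field]\label{lowConflict}
A field is $(\kappa,\rho)$-low-conflict if there are edge weights $p_{uv}=p_{vu}$, with $\sum_{u\in N(v)}p_{uv}\leq\kappa$ for every $v$, such that
\begin{enumerate}
\item $\sum_{a'}b_v(a')\big(1-A_{uv}(a,a')\big)\leq p_{uv}$ for every ordered pair $(u,v)$ of neighbors and every label $a$;
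\item $z_v(\sigma)\geq\rho$ for every vertex $v$ and every $\sigma\in\mathcal{A}^V$.
\end{enumerate}
We say low-conflict when $\kappa$ and $\rho$ are positive constants.
\end{definition}

We may assume that $\kappa\geq1$ and $\rho\leq\frac12$, and we write $\theta=1-\rho$. We also allow a vertex to be temporarily \emph{blank}, in which case its edge constraints equal $1$. Both conditions continue to hold.

\begin{example}[Potts Model]\label{pottsExample}
Here $b_v$ is uniform on $[q]$, and $A_e$ equals $w\in[0,1]$ on equal colors and $1$ otherwise. Proper colorings are the case $w=0$. If $q\geq\alpha\Delta$ with $\alpha>1$, the conditions hold with $p_{uv}=1/q$ and $\rho=1-1/\alpha$.
\end{example}

\begin{example}[Ising and Hardcore Models]\label{twoSpinExample}
The zero-field Ising model has two equally weighted labels, and each monochromatic edge contributes a factor equal to the edge activity. In the range of \cref{approxSampling} the scaled constraints are at least $1-2/\Delta$, so we can take $\kappa=2$ and $\rho=1/27$. The hardcore model has labels $\{0,1\}$, $b_v(1)=\lambda/(1+\lambda)$, and $A_e(a,a')=1-aa'$. In the range of \cref{approxSampling} we have $\lambda\leq4$ and $\lambda\Delta\leq12$, so we can take $\kappa=12$ and $\rho=1/5$.
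\end{example}

\subsection{Glauber Dynamics}
An \emph{update} of $v$ replaces $\sigma_v$ by a sample from $\pi_v^\sigma(a)=b_v(a)\prod_{u\in N(v)}A_{uv}(\sigma_u,a)/z_v(\sigma)$. A step of Glauber dynamics updates a uniformly random vertex. We implement updates by rejection sampling.

\begin{algorithm}[H]
\caption{Update of $v$}\label{updateAlgorithm}
\begin{algorithmic}
\For{$i=1,2,\ldots$}
\State draw $a_i\sim b_v$, and draw a uniform coin $U_{i,u}\in(0,1]$ for each $u\in N(v)$
\If{$U_{i,u}\leq A_{uv}(\sigma_u,a_i)$ for every $u\in N(v)$}
\State $\sigma_v\gets a_i$ and stop
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We need slightly more general update orders. A \emph{sweep} is either a prescribed number, at most $n$, of independent uniform vertices, or a uniformly random ordering of a prescribed set of vertices. A \emph{schedule} is a concatenation of independent sweeps.

\begin{lemma}\label{scheduleLemma}
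In a schedule of $T$ sweeps, a fixed sequence of $k$ vertices occurs as a subsequence at most $T^k/k!$ times in expectation.
\end{lemma}
\begin{proof}
For one sweep of the first kind the expectation is at most $\binom nk n^{-k}\leq1/k!$. For the second kind it is $0$ or $1/k!$. Splitting the sequence among the sweeps gives the bound $\sum_{k_1+\dots+k_T=k}\prod_t1/k_t!=T^k/k!$.
\end{proof}

An algorithm \emph{simulates} a chain if the two can be coupled so that the algorithm either reports failure or outputs the final state of the chain. In particular, it outputs each labeling with at most the probability that the chain does.

\section{Our Results}
\subsection{The Conflict Graph}
Fix an initial labeling and consider a schedule of $T\leq\log n$ sweeps. Number its updates $x=1,\ldots,M$, where $M\leq n\log n$, and let $v_x$ be the vertex of update $x$. The \emph{predecessors} of $x$ are the most recent earlier updates of the neighbors of $v_x$, at most one per neighbor. For a predecessor $y$ we abbreviate $p_{v_xv_y}$ to $p_{xy}$.

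The \emph{candidate} $(x,i)$ consists of the label $a_{x,i}$ and the coins $U_{x,i,u}$ used in iteration $i$ of \cref{updateAlgorithm}. A label $a$ at a neighbor $u$ \emph{blocks} it if $U_{x,i,u}>A_{uv_x}(a,a_{x,i})$. The candidate is \emph{dead} if it is blocked by the initial label of a neighbor that has no update before $x$. We only consider indices up to $L=\lceil(c+3)\ln n/\rho\rceil+1$.

The \emph{conflict graph} is a directed multigraph on the updates. For each predecessor $y$ of $x$ and all $i,j\leq L$, it has an arc from $x$ to $y$, written $(x,i)\to(y,j)$, if the label $a_{y,j}$ at $v_y$ blocks $(x,i)$. The \emph{record} of $x$ lists its dead candidates and its outgoing arcs.

Let $I$ assign an index in $[L]$ to each predecessor of $x$. We say that $I$ \emph{rejects} $(x,i)$ if this candidate is dead or there is an arc $(x,i)\to(y,I(y))$. Condition on the schedule and on the candidates of all updates before $x$, and let $I$ and $I'$ be determined by this information. Each of them describes one labeling of $N(v_x)$, so \cref{lowConflict} gives
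\begin{align}
\Pr[I\text{ rejects }(x,i)]&\leq\theta,\label{rejectBound}\\
\Pr[\text{exactly one of }I,I'\text{ rejects }(x,i)]&\leq2\sum_{y:\,I(y)\neq I'(y)}p_{xy}.\label{differBound}
\end{align}
For \eqref{differBound}, note that one of the two labels at some such $y$ must block the candidate. Under this conditioning, events that concern different indices $i$ are independent.

Define recursively
\begin{equation}\label{trueRecursion}
J(x)=\min\big(\{i<L: J\text{ does not reject }(x,i)\}\cup\{L\}\big).
\end{equation}
If $J(x)<L$ for all $x$, then $a_{x,J(x)}$ is the label that the chain assigns at update $x$. By \eqref{rejectBound}, this fails with probability at most $M\theta^{L-1}\leq n^{-c-1}$. Our task is to compute $J$.

Let $\ell(j)=\lceil2\log j\rceil$ and $\ell_0=\lceil\log(8\kappa)\rceil$. The \emph{length} of an arc $(x,i)\to(y,j)$ is $\ell_0+\ell(i)+\ell(j)$. Let $B_r(x)$ be the set of updates reachable from $x$ by a directed path of length at most $r$.

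\begin{lemma}\label{ballLemma}
For every fixed schedule, update $x$, and integers $r\geq0$ and $k\geq1$, we have $\Pr\big[|B_r(x)|>2^{r+2}(kr+1)\big]\leq2^{-k}$.
\end{lemma}
\begin{proof}
Give every potential arc from $x'$ to $y$ the weight $p_{x'y}$, and give a set of arcs the product of their weights. Since $\sum_j2^{-\ell(j)}<2$, the sum of $\text{weight}\cdot2^{-\text{length}}$ over the potential arcs leaving any update is at most $4\kappa2^{-\ell_0}\leq\frac12$. The same sum over all potential paths from that update, including the empty path, is at most $2$. Hence the potential paths of length at most $r$ from a given update have total weight at most $2^{r+1}$.

Next, consider a tree of potential arcs on distinct updates, directed away from its root. The probability that all its arcs are present is at most its weight. Indeed, let $(x',i)\to(y,j)$ enter a leaf. Neither $a_{y,j}$ nor $U_{x',i,v_y}$ affects any other arc of the tree. Given all other randomness, this arc is present with probability at most $p_{x'y}$, by the first condition of \cref{lowConflict} for the pair $(v_{x'},v_y)$. Remove the leaf and repeat.

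Now fix a shortest-path tree of $B_r(x)$. For any $(y_1,\ldots,y_k)\in B_r(x)^k$, the union of the tree paths from $x$ to these updates can be built in $k$ stages. Stage $t$ attaches a possibly empty path of length at most $r$, ending at $y_t$, to one of at most $kr+1$ updates already present. Summing the weights of all such constructions gives
$$\mathbb{E}\,|B_r(x)|^k\leq\big(2^{r+1}(kr+1)\big)^k,$$
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Evaluating the Chain on a Budget}\label{budgetSection}
We now approximate $J(x)$ using only $B_r(x)$. For every integer budget $r$ we define two estimates. Let $J_r(x)=1$ when $r<0$, and let
\begin{align*}
J_r(x)&=\min\big(\{i<L: K_{r-\ell_0-\ell(i)}\text{ does not reject }(x,i)\}\cup\{L\}\big)&&\text{for }r\geq0,\\
K_r(x)&=\max\{j\in[L]: J_{r-\ell(j)}(x)\geq j\}&&\text{for all }r.
\end{align*}
These are well defined by induction on $x$, since $j=1$ always qualifies. They depend only on the schedule and on the candidates of updates up to $x$.

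The reason for the second estimate is the following. Whether $y$ uses its $j$th candidate must be decided on a smaller budget when $j$ is larger. Evaluations at different budgets may disagree, so $y$ could appear to hold several labels at once, and \eqref{rejectBound} would be lost. The estimate $K_r$ selects a single index. By favoring the \emph{largest} one, it ensures that testing for index $j$ never requires the more expensive evaluations that belong to smaller indices.

\begin{lemma}\label{localityLemma}
For $r\geq0$, the records of the updates in $B_r(x)$ determine $J_r(x)$ and $K_r(x)$, and both can be computed from them in time polynomial in $n$ and $r$.
\end{lemma}
\begin{proof}
We use induction on $r$. To find $J_r(x)$, it suffices to decide for each arc $(x,i)\to(y,j)$ whether $K_{r'}(y)=j$, where $r'=r-\ell_0-\ell(i)$. This holds exactly when $J_{r'-\ell(j)}(y)\geq j$ and $J_{r'-\ell(j')}(y)<j'$ for all $j<j'\leq L$. If the arc has length $d$, all of these budgets are at most $r-d$. A negative budget gives the value $1$. The other values are determined by the records in $B_{r-d}(y)\subseteq B_r(x)$. Finally, $K_r(x)$ uses only values $J_{r''}(x)$ with $r''\leq r$. Storing one value for each update and budget gives polynomial time.
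\end{proof}

\begin{lemma}\label{errorLemma}
For every $s>0$ there is a constant $\Lambda=\Lambda(s,\kappa,\rho)\geq1$ such that, for a random schedule of $T$ sweeps and every integer $R$,
$$\Pr[K_R(x)\neq J(x)\text{ for some }x]\leq n\,e^{\Lambda\kappa T}\,2^{-sR}.$$
\end{lemma}
\begin{proof}
First fix the schedule, and let $e_r(x)=\Pr[K_r(x)\neq J(x)]$. Suppose that $K_r(x)\neq J(x)$. Let $j\geq2$ be the larger of the two values and let $r'=r-\ell(j)$. If $j=K_r(x)$, then $J_{r'}(x)\geq j>J(x)$. If $j=J(x)$, then $J_{r'}(x)<j$ by the maximality of $K_r(x)$. In both cases the following event occurs:
$$F_j:\quad\text{exactly one of }J(x)\text{ and }J_{r-\ell(j)}(x)\text{ is at least }j.$$

If $r'<0$, then $F_j$ requires $J(x)\geq j$, which has probability at most $\theta^{j-1}$. Suppose that $r'\geq0$, and let $i<j$ be the smaller of $J(x)$ and $J_{r'}(x)$. The rules defining these two values disagree about candidate $i$. Moreover, one of the rules rejects all of the other $j-2$ candidates below $j$. Each rule tests each candidate against an assignment determined by earlier updates. We condition on those updates, apply \eqref{rejectBound}, \eqref{differBound}, and independence, and take a union bound over $i$ and the two rules. This gives
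$$\Pr[F_j]\leq4\theta^{j-2}\sum_{i<j}\sum_yp_{xy}\,e_{r-\ell_0-\ell(i)-\ell(j)}(y),$$
where $y$ ranges over the predecessors of $x$. Altogether,
\begin{equation}\label{errorRecursion}
e_r(x)\leq\sum_{j\geq2:\,\ell(j)>r}\theta^{j-1}+4\sum_{j\geq2}\theta^{j-2}\sum_{i<j}\sum_yp_{xy}\,e_{r-\ell_0-\ell(i)-\ell(j)}(y).
\end{equation}

Let $\phi(x)=\sup_r2^{sr}e_r(x)$ and
$$\Lambda=4\sum_{j\geq2}j\,\theta^{j-2}\,2^{s(\ell_0+2\ell(j))}.$$
The series converges for every $s$, because $2^{\ell(j)}\leq2j^2$. Multiplying \eqref{errorRecursion} by $2^{sr}$ shows, by induction on $x$, that $\phi(x)$ is finite and
$$\phi(x)\leq\Lambda\Big(1+\sum_yp_{xy}\,\phi(y)\Big).$$

Unrolling this inequality bounds $\sum_x\phi(x)$ by a sum over sequences of updates in which each is a predecessor of the one before. A sequence of $k$ updates contributes $\Lambda^k$ times the product of its $k-1$ edge weights. Read in order of time, its vertices form a walk in $G$ that occurs as a subsequence of the schedule. The walks on $k$ vertices have total weight at most $n\kappa^{k-1}$. Averaging over the schedule with \cref{scheduleLemma},
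$$\mathbb{E}\sum_x\phi(x)\leq\sum_{k\geq1}\Lambda^k\,n\kappa^{k-1}\frac{T^k}{k!}\leq n\,e^{\Lambda\kappa T}.$$
The lemma follows from $e_R(x)\leq2^{-sR}\phi(x)$ and a union bound.
\end{proof}

\subsection{Fast Simulation of Glauber Dynamics}
It remains to collect the balls. We will apply the following routing lemma twice.

\begin{lemma}\label{gatherLemma}
Suppose that each machine owns at most $D$ nodes of a directed graph, and each node has a record of at most $D$ words that lists its out-neighbors. If $1\leq h<D$ and $D^{4h+8}\leq\sqrt n$, then in $O(1)$ rounds each machine can learn all records within $h$ hops of its nodes. This uses at most $\sqrt n$ helper machines, which each send and receive $O(n)$ words. Apart from work as a helper, each machine sends and receives at most $\sqrt n$ words.
\end{lemma}
\begin{proof}
Divide the machines evenly into $D^3$ \emph{bins}, so that the records of one bin take at most $2n/D$ words. Also divide them evenly into $D^{h+3}$ \emph{teams}. Choose a helper for each pair consisting of a team and a sequence of $h+1$ bins. There are $D^{4h+6}$ helpers.

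Each helper receives the records in its bins, which is at most $2n$ words. For this a machine sends at most $D^2\cdot D^{4h+6}$ words. The helper then sends each machine of its team the records that can be reached from that machine's nodes in at most $h$ hops, within the subgraph the helper holds. This is at most $D\cdot D^{h+1}\cdot D$ words per machine, and at most $2n$ in total. A machine hears from $D^{3(h+1)}$ helpers, so it receives at most $D^{4h+6}$ words. Every path of at most $h$ hops lies within some sequence of $h+1$ bins, so no record is missed.
\end{proof}

\mainresult*

We show how to simulate a \emph{batch} of $\Omega(\log n)$ sweeps, of either kind, in $O(1)$ rounds with failure probability at most $n^{-c}$.

\subsubsection{Algorithm}\label{algorithmSection}
\paragraph*{Initialization}
Set $\gamma=1/50$, $R=\lfloor\gamma\log n\rfloor$, and $s=(c+4)/\gamma$, and take $\Lambda$ from \cref{errorLemma}. A batch has at most $\ln n/(\Lambda\kappa)$ sweeps. Then $K_R=J$ except with probability at most $n^2\,2^{-sR}\leq2^sn^{-c-2}$.

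Every arc has length at most $r_1=\ell_0+2\ell(L)$, and $4\log\log n\leq r_1\leq4\log\log n+O(1)$. Apply \cref{ballLemma} with $r=2r_1$ and $k=\lceil(c+3)\log n\rceil$. With probability at least $1-n^{-c-1}$,
\begin{equation}\label{smallBalls}
|B_{2r_1}(x)|\leq\log^{10}n\quad\text{for all }x.
\end{equation}
In that case every record has $O(L^2\log^{10}n)=O(\log^{12}n)$ words. By a Chernoff bound, no vertex has more than $\log^2n$ updates, except with probability $n^{-\omega(1)}$. Machines exchange counts before sending data, and report failure if one of these size bounds is violated.

Each sweep is drawn by a separate machine, which tells every vertex its positions in that sweep. A vertex owns its updates and draws their candidate labels.

\paragraph*{Computing the Conflict Graph}
Split $V$ into $\lfloor\sqrt n\rfloor$ blocks of size $O(\sqrt n)$, and assign a \emph{grid machine} to each ordered pair of blocks. It receives the $O(n)$ edges between its two blocks, with their constraints. It also receives the initial labels, update positions, and candidate labels of both blocks, which is $\Tilde{O}(\sqrt n)$ words. For its edges and the updates of its first block, it flips the coins and reports the arcs and dead candidates to their owners. Distributing the edges takes $O(n)$ words per machine, and everything else takes $\Tilde{O}(\sqrt n)$.

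\paragraph*{Collecting Balls}
Let $D=\lceil\log^{24}n\rceil$. First apply \cref{gatherLemma} to the conflict graph with $h=2r_1$, for which $D^{4h+8}=n^{o(1)}$. Arcs have length at least $1$, so the owner of $x$ learns all records in $B_{2r_1}(x)$.

Now form a \emph{shortcut graph}, in which $x$ points to every update of $B_{2r_1}(x)$ and the new record of $x$ contains all of their old records. By \eqref{smallBalls}, a new record has $O(\log^{22}n)\leq D$ words. A path of length at most $R$ can be cut greedily into pieces of length at most $2r_1$, all but the last of length greater than $r_1$. So $B_R(x)$ lies within $h=\lfloor R/r_1\rfloor+1$ hops of $x$ in the shortcut graph. Since $\log D\leq6r_1+1$,
\begin{equation}\label{gatherSize}
D^{4h+8}\leq2^{24R}\,n^{o(1)}\leq n^{24\gamma+o(1)}\leq\sqrt n.
\end{equation}
A second application of \cref{gatherLemma} gives the owner of $x$ all records in $B_R(x)$.

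\paragraph*{Updating Labels}
The owner of $x$ computes $K_R(x)$ by \cref{localityLemma}. The values are sent to the grid machines, which forward them to the tails of the arcs, using $\Tilde{O}(\sqrt n)$ words per machine. Each owner checks that its values are less than $L$ and satisfy \eqref{trueRecursion} with $K_R$ in place of $J$. That recursion has a unique solution. So if all checks pass, then $K_R=J$, and each updated vertex takes the label $a_{x,J(x)}$ of its last update. Otherwise we report failure.

\begin{proof}[Proof of \cref{simulationTheorem}]
A batch takes $O(1)$ rounds, and the failure probabilities above sum to at most $n^{-c}$. The $N$ steps form $\lceil N/n\rceil$ sweeps, and hence $O(1+\frac{N}{n\log n})$ batches. For $\lfloor n^{0.49}\rfloor$ runs, we distribute the edges once, and give each run its own helpers and its own machines for drawing sweeps. All other traffic is $\Tilde{O}(\sqrt n)$ words per machine per run, which is $O(n)$ in total. Running each batch with $2c+1$ in place of $c$ allows a union bound over all batches and runs.
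\end{proof}

To apply the theorem to the Potts model, we recall a standard influence bound.

\begin{lemma}\label{influenceLemma}
In the Potts model with $q>\Delta$, if $\sigma$ and $\sigma'$ differ only at a neighbor $u$ of $v$, then $d_{\mathrm{TV}}(\pi_v^\sigma,\pi_v^{\sigma'})\leq\frac1{q-\Delta}$.
\end{lemma}
\begin{proof}
Every color has weight at most $1$ at $v$, and the weights sum to $qz_v\geq q-\Delta$. By symmetry assume $z_v(\sigma)\geq z_v(\sigma')$. Only the color $\sigma'_u$ can have more weight under $\sigma$ than under $\sigma'$, so only this color can be more likely. The distance is therefore at most $\pi_v^\sigma(\sigma'_u)\leq\frac1{q-\Delta}$.
\end{proof}

\approxsampling*
\begin{proof}
Apply \cref{simulationTheorem} with failure probability at most $n^{-c}/2$. The three models are low-conflict by \cref{pottsExample,twoSpinExample}. Each is within distance $\epsilon$ after $O_\zeta(n\log\frac n\epsilon)$ steps, uniformly in $\Delta$. For the Potts model this holds from any labeling, by \cref{influenceLemma} and path coupling \cite{Jerrum,BD}. For the Ising model it holds from any labeling \cite{AJKPV,CFYZising}. For the hardcore model it holds from any independent set, such as the empty one \cite[Corollary 1.5]{CFYZ}.
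\end{proof}

\subsection{Exact Sampling for the Potts Model}
An approximate sampler can be made exact if it never outputs a labeling much more often than it should \cite{GLMP}. Total variation bounds do not give this, and the generic conversion in \cite{GLMP} multiplies the number of steps by at least $n$. We obtain a pointwise bound in $O(\log n)$ sweeps by adding the vertices in a constant number of groups and using a multiplicative form of Dobrushin's contraction argument.

Let $\xi=1/(\alpha-1)<1$, so that $\frac\Delta{q-\Delta}\leq\xi$. For a positive function $f$ on all of $[q]^V$, let $\Gamma(f)$ be the largest ratio $f(\sigma)/f(\sigma')$ over labelings that differ at one vertex. Let $\sigma^{v\to a}$ be $\sigma$ with $v$ recolored $a$, and define
$$P_vf(\sigma)=\sum_a\pi_v^\sigma(a)f(\sigma^{v\to a}),\qquad P=\frac1n\sum_vP_v.$$
By detailed balance, a Glauber step takes the distribution $f\mu$ to $(Pf)\mu$.

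\begin{lemma}\label{smoothLemma}
If $\Gamma=\Gamma(f)$ satisfies $\xi\Gamma^2<1$, then $\Gamma(Pf)-1\leq\big(1-\frac{\Gamma^{-2}-\xi}{n}\big)(\Gamma-1)$.
\end{lemma}
\begin{proof}
Let $\sigma$ and $\sigma'$ differ at $u$. Since $P_uf(\sigma)=P_uf(\sigma')\geq f(\sigma')/\Gamma$,
$$P_uf(\sigma)-\Gamma P_uf(\sigma')\leq-(\Gamma-1)f(\sigma')/\Gamma.$$
For $v\neq u$ we have $f(\sigma^{v\to a})\leq\Gamma f(\sigma'^{\,v\to a})$. Also, as $a$ varies, $f(\sigma'^{\,v\to a})$ stays in an interval of length at most $(\Gamma-1)f(\sigma')$. Hence
\begin{align*}
P_vf(\sigma)-\Gamma P_vf(\sigma')&\leq\Gamma\sum_a\big(\pi_v^\sigma(a)-\pi_v^{\sigma'}(a)\big)f(\sigma'^{\,v\to a})\\
&\leq\Gamma(\Gamma-1)f(\sigma')\,d_{\mathrm{TV}}(\pi_v^\sigma,\pi_v^{\sigma'}).
\end{align*}
The distances vanish unless $v\in N(u)$, so they sum to at most $\xi$ by \cref{influenceLemma}. Averaging over all $v$,
$$Pf(\sigma)-\Gamma Pf(\sigma')\leq-\tfrac1n(\Gamma-1)(\Gamma^{-1}-\xi\Gamma)f(\sigma').$$
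Now use $f(\sigma')\geq Pf(\sigma')/\Gamma$ and divide by $Pf(\sigma')$.
\end{proof}

To start with $\Gamma$ close to $1$, we use a partition that splits every neighborhood. Such partitions were used for a different purpose by Chen and Feng \cite{CF}. The proof is a standard shattering argument and appears in the appendix.

\begin{restatable}{lemma}{partitionlemma}\label{partitionLemma}
For every constant $\eta\in(0,1]$ there are constants $k$ and $\Delta_0$ with the following property. If $\Delta\geq\Delta_0$, then in $O(1)$ rounds we can partition $V$ into $V_1,\ldots,V_k$ so that every vertex has at most $\eta\Delta$ neighbors in each part. The algorithm instead reports failure with probability $n^{-\omega(1)}$.
\end{restatable}

\exactsampling*
\begin{proof}
Choose $\eta\in(0,1]$ with $\xi e^{2\eta}<1$. If $\Delta<\Delta_0$, one machine collects the graph in $O(1)$ rounds and samples from it. Otherwise apply \cref{partitionLemma}. Let $G_i$ be the graph on $V$ that keeps only the edges inside $V_1\cup\dots\cup V_i$, and let $\mu_i$ be its Potts distribution. We begin with a uniform labeling, which has distribution $\mu_0$. Stage $i$, for $i=1,\ldots,k$, works in $G_i$. It blanks $V_i$, updates the vertices of $V_i$ once each in random order, and then runs $O(n\log n)$ Glauber steps.

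Suppose that the input to stage $i$ has distribution $\mu_{i-1}$, and fix the order of $V_i$. During the first sweep, each new edge contributes its constraint exactly once, when its last blank endpoint is colored. So the resulting distribution is $f\mu_i$, where
$$f(\sigma)\propto\prod_{v\in V_i}\frac1{z_v(\sigma^{(v)})}$$
and $\sigma^{(v)}$ is $\sigma$ with the vertices of $V_i$ after $v$ left blank. This formula defines a positive function on all of $[q]^V$. Recoloring one vertex affects at most $\eta\Delta$ factors. In each of them $qz_v$ changes by at most $1$ and is at least $q-\Delta$. Thus $\Gamma(f)\leq(1+\frac1{q-\Delta})^{\eta\Delta}\leq e^\eta$, and averaging over orders preserves this bound.

By \cref{smoothLemma}, $O(n\log n)$ Glauber steps reduce $\Gamma$ to at most $1+n^{-c-2}$. A density is at most $1$ somewhere, and any two labelings differ in at most $n$ vertices. So the output distribution is pointwise at most $(1+n^{-c-2})^n\mu_i$. Each stage is a Markov kernel and preserves pointwise inequalities between measures. By induction, the final distribution is at most $(1+n^{-c-2})^{nk}\mu\leq(1+\epsilon)\mu$, where $\epsilon=n^{-c}$.

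The stages contain $O(\log n)$ sweeps, which \cref{algorithmSection} simulates in $O(1)$ rounds. Let $Q(\sigma)$ be the probability that neither the partition nor the simulation fails and the result is $\sigma$. Then $Q\leq(1+\epsilon)\mu$, and $Q$ has total mass $1-O(\epsilon)$.

We finish as in \cite{GLMP}. A successful result is kept with probability $1/(1+\epsilon)$. In all other cases one machine collects the graph in $O(n)$ rounds, computes $Q$ and $\mu$ by exhaustive enumeration, and samples in proportion to the nonnegative measure $\mu-Q/(1+\epsilon)$. The probability of this fallback equals the mass of that measure, so the output has distribution exactly $\mu$. That probability is $O(n^{-c})$, which gives both round bounds.
\end{proof}

\subsection{Sublinear Memory}
\mpcupper*
\begin{proof}
Use the parameters of \cref{algorithmSection} with $\gamma=\delta/50$. There are still $O(1)$ batches. The updates draw their vertices and candidates independently, and we sort them by vertex. Each edge looks up the polylogarithmic lists of its two endpoints, flips its coins, and produces its arcs and dead candidates. Aggregating these gives the records in $O(1)$ rounds and $\Tilde{O}(|E|+n)$ total memory.

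We replace each use of \cref{gatherLemma} by doubling: a node that knows all records within $t$ hops looks up the same information at each of those nodes, and so learns $2t$ hops. Reaching $h$ hops takes $O(\log h)=O(\log\log n)$ rounds and at most $D^{2h+3}$ words per node. This is $n^{o(1)}$ in the first use, and at most $n^{\delta/2}$ in the second, by \eqref{gatherSize}. So each ball fits on one machine, and all of them take $O(n^{1+\delta})$ words. Computing $K_R$ is local, and checking \eqref{trueRecursion} is one more batched lookup.
\end{proof}

\subsection{Lower Bound}
By \cref{mpcUpper}, the models of \cref{approxSampling} can be sampled in $O(\log\log n)$ MPC rounds, as can $5$-colorings when $\Delta=2$. For the converse we combine the long-range correlations used in \cite{FSY} with cycle contraction, as in the conditional lower bounds of Ghaffari, Kuhn, and Uitto \cite{GKU}. Their bounds for search problems are restricted to component-stable algorithms. No such restriction is needed here, because the output distribution is prescribed.

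\mpclower*
\begin{proof}
Suppose that such a sampler exists, and choose $\eta\in(0,1]$ with $\delta(1+\eta)<1$. Let $H$ have at most $n$ vertices and consist of one or two cycles, each of length at least $n^{\delta/2}$. We first show how to find all distances in $H$ up to $d_0=\lfloor\frac\eta8\log n\rfloor$.

Let $t=-\frac14$. The simple random walk on the complete graph on five colors is back at its start after $d$ steps with probability $(1+4t^d)/5$. So in a uniform $5$-coloring of a cycle of length $m$, two vertices at distance $d\leq m/2$ have the same color with probability
$$\frac{(1+4t^d)(1+4t^{m-d})}{5(1+4t^m)}=\frac15+\frac45t^d+O(2^{-m}).$$
For vertices on different cycles the probability is $\frac15$.

Run the sampler on $\lceil n^\eta\rceil$ disjoint copies of $H$, which needs $O(n^{\delta(1+\eta)})$ memory per machine. For every pair of vertices of $H$, compute the fraction of copies in which they have the same color. This takes $O(1)$ rounds with polynomially many machines. In a uniform coloring the copies are independent. By Hoeffding's inequality, all fractions are then within $n^{-\eta/3}$ of their means with probability $1-o(1)$. Since $4^{-d_0}\geq n^{-\eta/4}$, this identifies the pairs at distance at most $d_0$, together with their distances. With the approximate sampler we succeed with probability $\frac34-o(1)$. Taking majorities over $O(\log n)$ parallel repetitions gives high probability.

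Next, mark each vertex independently with probability $p=d_0^{-1/2}$. Merge every vertex within distance $d_0$ of a marked vertex into the nearest one, breaking ties by ID. The merged sets are paths, so the number of components is unchanged. A cycle of length $m$ has expected new length $m\big(p+(1-p)^{2d_0+1}\big)=(1+o(1))pm$. One mark affects this length by at most $2d_0+1$. By McDiarmid's inequality, the new length lies in $[pm/2,2pm]$ with high probability.

Start from an instance of the one-versus-two-cycles problem, and repeat until at most $n^\delta$ vertices remain. This takes $O(\log n/\log\log n)$ phases. If there are two cycles, the ratio of their lengths grows by a factor of at most $4$ per phase and so stays $n^{o(1)}$. Each phase therefore begins with cycles of length at least $n^{\delta/2}$, as required. Finally, one machine counts the components. Each phase takes $o(\log\log n)$ rounds, for a total of $o(\log n)$, contradicting the conjecture.
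\end{proof}

\section{Conclusion}
For low-conflict fields, the \cc{} can perform $n\log n$ steps of Glauber dynamics in a constant number of rounds. As a result, with $q\geq\alpha\Delta$ colors and $\alpha>2$, drawing an exactly uniform coloring takes as few rounds as finding one, up to a constant factor. With strongly sublinear memory, the optimal number of rounds for approximate sampling of these colorings has order $\log\log n$, assuming the one-versus-two-cycles conjecture.

We do not know whether \cref{simulationTheorem} extends to all dynamics with bounded influence, the class treated in \cite{LY}. Removing the hypothesis altogether would have consequences beyond sampling. At fugacity $n^3$, the hardcore chain started from the empty set is at a maximal independent set after $3n\ln n$ steps with high probability. The best \cc{} bound that we know for that problem is $O(\log\log\Delta)$ rounds \cite{GGKMR}. It would also be interesting to raise the number of independent samples from $n^{0.49}$ towards $n$, and to make the exact sampler run with polynomial local computation.

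\appendix
\section{Splitting Every Neighborhood}
\partitionlemma*
\begin{proof}
Let $k_0=\lceil6/\eta\rceil$, and let every vertex choose one of $k_0$ parts uniformly at random. Call a vertex \emph{overloaded} if more than $\eta\Delta$ of its neighbors choose the same part. The expected number in a given part is at most $\eta\Delta/6$. By a Chernoff bound, a vertex is overloaded with probability at most $k_02^{-\eta\Delta}$. Choose $\Delta_0$ so that this is at most $\frac1{e(\Delta^2+1)}$ for all $\Delta\geq\Delta_0$.

With probability $1-n^{-\omega(1)}$, at most $2n/\Delta^2$ vertices are overloaded. If $\Delta\geq\log^2n$, a union bound shows that there are none. Otherwise, their expected number is at most $n/\Delta^2$ and one choice changes it by at most $\Delta$, so McDiarmid's inequality bounds the failure probability by $\exp(-2n/\Delta^6)$. We count the overloaded vertices and report failure if there are too many.

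Let $S$ be the set of neighbors of overloaded vertices. At most $2n$ edges are incident to $S$, and one machine collects them in $O(1)$ rounds. It moves the vertices of $S$ into $k_0$ new parts so that no vertex has more than $\eta\Delta$ neighbors in any new part. Such an assignment exists by the Lov\'asz local lemma: for a random assignment, each bad event has probability at most $\frac1{e(\Delta^2+1)}$ and shares variables with at most $\Delta^2$ others. An overloaded vertex now has no neighbors in the old parts, and the other vertices have only lost neighbors there. This proves the lemma with $k=2k_0$.
\end{proof}
\end{document}
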